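\documentclass[draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem*{example}{Example}
\newtheorem*{note}{Note}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\CG}{\mathcal{G}}
\newcommand{\CT}{\mathcal{T}}
\newcommand{\CE}{\mathcal{E}}
\newcommand{\CF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}

\title{Lower Bound on the Degraded-Read Access Bandwidth of Long ($K+r,K,\ell$)-MDS Array Codes with Near-Optimal Repair Access}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Preliminary}
\emph{Notation:}
\begin{itemize}
\item $[n]\triangleq\{1,\ldots,n\}$, $(a)_+\triangleq\max\{a,0\}$, and $\one_A$ is the indicator of $A$.
\item $|x|$ is the number of ones in a binary vector $x$.
\item There are $N=K+r$ nodes, with $K\ge1$ and $r\ge2$. Each stores $\ell$ symbols from an alphabet of size $q\ge2$.
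\item $V_i\triangleq\{i\}\times[\ell]$ is the set of positions of node $i$.
\item For an integer $d\ge0$,
\begin{equation}
f(d)\triangleq\frac dr+\Big(1-\frac1r\Big)\Big\lceil\frac dr\Big\rceil .
\end{equation}
This function is increasing and subadditive, and $(2-1/r)\,d/r\le f(d)\le d$.
\end{itemize}

A ($K+r,K,\ell$)-MDS array code is a set of $q^{K\ell}$ arrays, each determined by any $K$ of its nodes. We do not assume linearity. For a set $A$ of positions, $H(A)$ is the base-$q$ entropy of the symbols of a uniformly random codeword on $A$. The symbols of any $K$ nodes are independent and uniform. As in \cite{Wu}, a linear code is \emph{degraded read friendly} (DRF) if every row of the array sums to zero, so that one lost symbol can be recovered from one symbol of each other node.

A user may want any part of a failed node, from one symbol to all $\ell$ of them.

\begin{definition}
A \emph{read set} for $G\subseteq V_i$ is a set $D$ of positions outside $V_i$ with $H(G\mid D)=0$. The \emph{access bandwidth} $B(G)$ is the least size of a read set for $G$. For a family $\CG$ of such sets, $B(\CG)\triangleq\sum_{G\in\CG}B(G)$.
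\end{definition}

The cut-set bound of \cite{Dimakis} takes the following form.

\begin{lemma}\label{lm:cut}
$B(G)\ge(N-1)|G|/r$.
\end{lemma}
\begin{IEEEproof}
Take any $r$ of the $N-1$ helpers. The other $K-1$ helpers are independent of $G$, so a read set has at least $|G|$ positions in the chosen $r$. Average over the choice.
\end{IEEEproof}

\begin{definition}
A \emph{repair process} is a list $(D_1,\ldots,D_N)$ in which $D_i$ is a read set for $V_i$. Its \emph{overhead} $\eps\ge0$ is given by
\begin{equation}\label{eq:eps}
\frac1N\sum_{i\in[N]}|D_i|=(1+\eps)\frac{(N-1)\ell}{r}.
\end{equation}
We write $R_i\triangleq V_i\cup D_i$.
\end{definition}

\begin{example}
Let $N=4$ and $r=2$, and let node $j$ store $\alpha^{(j)}_x$ for $x\in\{0,1\}^2$. The code of Section~\ref{sec:num} has, among its checks,
\begin{align*}
\textstyle\sum_j\alpha^{(j)}_{00}&=0, & \textstyle\sum_j\lambda_j\alpha^{(j)}_{00}+\psi\big(\alpha^{(1)}_{10}+\alpha^{(3)}_{01}\big)&=0,\\
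\textstyle\sum_j\alpha^{(j)}_{01}&=0, & \textstyle\sum_j\lambda_j\alpha^{(j)}_{01}+\psi\big(\alpha^{(1)}_{11}+\alpha^{(4)}_{00}\big)&=0.
\end{align*}
\begin{itemize}
\item The four checks repair node $1$ from $6$ symbols, which meets Lemma~\ref{lm:cut}.
\item The upper two recover half of node $1$, but they use $4$ symbols rather than $3$. The symbol $\alpha^{(3)}_{01}$ is free only when the other half is wanted too.
\end{itemize}
\end{example}

We show that long codes cannot avoid this loss. Fix $r$, and suppose that $(\eps+1/N)\log(2t)\to0$. Then, for every sub-packetization $\ell$ and every partition of a node into blocks of size $t$, the average block has access bandwidth at least $(1-o(1))Nf(t)$ (Theorem~\ref{thm:main}). This is at least $2-1/r$ times the cut-set bound. A known DRF code with $\eps=0$ attains the bound when $t=1$ or $r\mid t$, and for all $t$ when $r=2$ (Theorem~\ref{thm:code}). Thus long codes cannot approach the cut-set bound both for repairs and for small degraded reads. To read large blocks of size $t$ within a fixed factor strictly between $1$ and $2-1/r$, long codes need a repair overhead of order $1/\log t$, and this order suffices (Theorem~\ref{thm:trade}).

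Wu et al.\ \cite{Wu,WuITW} determined the repair access of linear DRF codes with $r=\ell=2$. The same parameters are treated without the DRF condition in \cite{ZLH,HWu}, and further DRF codes are given in \cite{LiTang}. For general parameters, \cite{TWB,BVK} bound $\ell$ for linear codes with exactly optimal access, and \cite{LiuWu,ZLH2} bound the repair cost in terms of the field size. These bounds concern the recovery of whole nodes. Shan et al.\ \cite{Shan} observed in a storage system that regenerating codes make repair and degraded reads compete. We know of no earlier proof that such a conflict is inherent.

\section{Some properties}
The plan is to cut each read set into small pieces by means of a few repair sets, and to show that the pieces almost obey the cut-set inequalities one by one. We start with three facts on a submodular function $\Delta$ on the subsets of a finite set $\Omega$, with $\Delta(\emptyset)=0$. The first is standard uncrossing \cite{Lovasz}.

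\begin{lemma}\label{lm:uncross}
If $g=\one_{A_1}+\cdots+\one_{A_M}$, then $\sum_{k\ge1}\Delta(\{g\ge k\})\le\sum_{i\in[M]}\Delta(A_i)$.
\end{lemma}
\begin{IEEEproof}
Replace two incomparable sets by their union and intersection. This keeps $g$, does not increase $\sum_i\Delta(A_i)$, and increases $\sum_i|A_i|^2$. We therefore reach a chain, whose nonempty members are the nonempty sets $\{g\ge k\}$, $k\ge1$.
\end{IEEEproof}

In the next two lemmas we also assume that $\Delta\ge0$ and $\Delta(\Omega)=0$. For $g:\Omega\to\mathbb Z$, let
\[
\hat\Delta(g)\triangleq\sum_{k\in\mathbb Z}\Delta(\{g\ge k\}).
\]
Adding an integer constant to $g$ does not change $\hat\Delta(g)$. Submodularity at each level, and Lemma~\ref{lm:uncross}, give respectively
\begin{equation}\label{eq:hat}
\hat\Delta(\max\{g,g'\})+\hat\Delta(\min\{g,g'\})\le\hat\Delta(g)+\hat\Delta(g'),
\qquad
\hat\Delta(g+\one_A)\le\hat\Delta(g)+\Delta(A).
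\end{equation}

Sets $S_1,\ldots,S_m\subseteq\Omega$ divide $\Omega$ into the possibly empty \emph{cells}
\[
\Omega_x\triangleq\{b\in\Omega:\one_{S_k}(b)=x_k\text{ for all }k\in[m]\},\qquad x\in\{0,1\}^m .
\]
Put $s\triangleq\sum_{k\in[m]}\Delta(S_k)$. For $u:\{0,1\}^m\to\{0,1\}$, let $g_u$ be the function equal to $|x|+u(x)$ on $\Omega_x$. The next proof adapts Razborov's argument on submodular complexity measures \cite{Razborov}. The term $|x|$ lets us avoid the complements of the $S_k$, on which $\Delta$ may be large.

\begin{lemma}\label{lm:random}
If the values $u(x)$ are independent and each equals $1$ with probability $p$, then $\E\,\hat\Delta(g_u)\le s$.
\end{lemma}
\begin{IEEEproof}
We use induction on $m$. For $m=0$ the function $g_u$ is constant. For $m\ge1$, let $g_0$ and $g_1$ be the functions built from $S_1,\ldots,S_{m-1}$ with $u(\cdot,0)$ and $u(\cdot,1)$. Put $g'=g_1-1+2\cdot\one_{S_m}$. Since $|g_0-g_1|\le1$, we have $g'\ge g_0$ on $S_m$ and $g'\le g_0$ elsewhere. Hence
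\[
\max\{g_0,g'\}=g_u,\qquad \min\{g_0,g'\}=g_{u'}-1,
\]
where $u'$ is obtained by exchanging $u(\cdot,0)$ and $u(\cdot,1)$. By \eqref{eq:hat},
\[
\hat\Delta(g_u)+\hat\Delta(g_{u'})\le\hat\Delta(g_0)+\hat\Delta(g_1)+2\Delta(S_m).
\]
As $u'$ has the same law as $u$, taking expectations completes the induction.
\end{IEEEproof}

We next order the cells at random. Give them independent labels $\tau_x$, uniform on $[0,1]$, and list them by decreasing $|x|$, with ties broken by increasing $\tau_x$. Let $U_x$ be the union of the cells listed before $\Omega_x$. We write $\E_\tau$ for the mean over the labels, and $A_x\triangleq A\cap\Omega_x$.

\begin{lemma}\label{lm:split}
Suppose that adding one element to a set lowers $\Delta$ by at most $1$. Then every $A\subseteq\Omega$ satisfies
\[
\sum_x\E_\tau\big[\Delta(U_x\cup A_x)-\Delta(U_x)\big]\ge-2\sqrt{s|\Omega|}.
\]
\end{lemma}
\begin{IEEEproof}
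The left side is $\int_0^1F(p)\,dp$, where
\[
F(p)\triangleq\sum_x\E_\tau\big[\Delta(U_x\cup A_x)-\Delta(U_x)\mid\tau_x=p\big]\ge-|\Omega|.
\]
Fix $p<1$, and let $u(x)=1$ exactly when $\tau_x<p$. The set $Q_k\triangleq\{g_u\ge k+1\}$ consists of the cells with $|x|>k$ and the cells with $|x|=k$ and $\tau_x<p$. By submodularity and $\Delta\ge0$,
\[
\sum_{x:\,|x|=k,\ \tau_x\ge p}\big[\Delta(Q_k\cup A_x)-\Delta(Q_k)\big]
\ge\Delta\Big(Q_k\cup\bigcup_{x:\,|x|=k}A_x\Big)-\Delta(Q_k)\ge-\Delta(Q_k).
\]
For $|x|=k$, the event $\tau_x\ge p$ has probability $1-p$. The law of $Q_k$ given this event is the law of $U_x$ given $\tau_x=p$. Summing over $k$, taking means and using Lemma~\ref{lm:random}, we get $(1-p)F(p)\ge-s$. The two lower bounds on $F$ imply $F(p)\ge-\sqrt{s|\Omega|/(1-p)}$, and we integrate over $p$.
\end{IEEEproof}

We now return to an MDS array code with a repair process. A \emph{window} is a set $J$ of $n+r$ nodes, $n\ge1$. Let $\Omega\triangleq\bigcup_{j\in J}V_j$, let $W$ be the set of all other positions, and put $h(A)\triangleq H(A\mid W)$ for $A\subseteq\Omega$. Since $W$ consists of $K-n$ nodes, its symbols are independent and uniform, and $h(\Omega)=|\Omega|-r\ell$.

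\begin{lemma}\label{lm:read}
Let $i\notin J$, let $D$ be a read set for $G\subseteq V_i$, and let $Z\subseteq\Omega$. Then $A=(D\cap\Omega)\setminus Z$ satisfies
\begin{equation}\label{eq:read}
h(A\mid Z)\le|A|-H\big(G\mid Z\cup(W\setminus V_i)\big).
\end{equation}
Moreover, $h(R_i\cap\Omega)\le|R_i\cap\Omega|-\ell$ for every $i\in[N]$.
\end{lemma}
\begin{IEEEproof}
Let $W'=Z\cup(W\setminus V_i)$. The set $A\cup W'$ contains $D$ and so determines $G$. Thus
\[
h(A\mid Z)\le H(A\mid W'\cup G)=H(A\mid W')-H(G\mid W'),
\]
which gives \eqref{eq:read}. For $i\notin J$, the second claim is the case $G=V_i$, $Z=\emptyset$. For $i\in J$, it holds because $(D_i\cap\Omega)\cup W$ determines $V_i$.
\end{IEEEproof}

Fix $Z\subseteq\Omega$ and nodes $i_1,\ldots,i_m\in[N]$, which need not be distinct or belong to $J$. Form the cells from $S_k=R_{i_k}\cap\Omega$, and define
\[
\nu(A)\triangleq\sum_x\Big(|A_x|-\E_\tau\,h(A_x\mid U_x\cup Z)\Big).
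\]
The function $\nu$ is supermodular and additive over cells, and $\nu(\emptyset)=0$. Call $T\subseteq\Omega$ \emph{recoverable} if the positions outside $T$ determine the codeword. For such $T$, put
\begin{gather*}
e(T)\triangleq r\ell-|T|,\qquad \sigma_i(T)\triangleq|R_i\cap T|+e(T)-\ell,\\
\theta(T)\triangleq|Z|+e(T)+2\Big(|\Omega|\sum_{k\in[m]}\sigma_{i_k}(T)\Big)^{1/2}.
\end{gather*}

\begin{lemma}\label{lm:test}
If $T$ is recoverable, then $e(T)\ge0$ and $\sigma_i(T)\ge0$ for all $i\in[N]$. Furthermore, $\nu(A)\le|A\cap T|+\theta(T)$ for all $A\subseteq\Omega$.
\end{lemma}
\begin{IEEEproof}
List the positions of $\Omega$ with those of $T$ last. Let $w(b)\in[0,1]$ be the entropy of $b$ given $W$ and the earlier positions, and let $w(A)=\sum_{b\in A}w(b)$. The chain rule gives $w(A)\le h(A)$, with equality for $A=\Omega$. Hence $\Delta=h-w$ meets the assumptions of Lemma~\ref{lm:split}.

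Since $w$ vanishes on $T$, we have $\sum_{b\in\Omega\setminus T}(1-w(b))=e(T)$. It follows that $e(T)\ge0$ and
\begin{equation}\label{eq:w}
w(A)\ge|A\setminus T|-e(T).
\end{equation}
By Lemma~\ref{lm:read} and \eqref{eq:w}, $0\le\Delta(R_i\cap\Omega)\le\sigma_i(T)$. Lemma~\ref{lm:split} now yields
\[
\sum_x\E_\tau\,h(A_x\mid U_x)\ge|A\setminus T|-e(T)-2\Big(|\Omega|\sum_k\sigma_{i_k}(T)\Big)^{1/2}.
\]
For each order of the cells, further conditioning on $Z$ lowers the sum by
\[
\sum_xI(A_x;Z\mid U_x\cup W)\le\sum_xI(\Omega_x;Z\mid U_x\cup W)=I(\Omega;Z\mid W)\le|Z|.
\]
The last two displays give the bound on $\nu(A)$.
\end{IEEEproof}

\begin{lemma}\label{lm:pieces}
Let $z\notin J$, and let $\CG$ be a family of disjoint subsets of $V_z$ with read sets $D_G$. Suppose that every position of $\Omega\setminus Z$ lies in at most $\Lambda$ of these read sets. Let $\CT$ be a nonempty family of recoverable sets, and define
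\[
C_{G,x}\triangleq(D_G\cap\Omega_x)\setminus Z,\qquad d(C)\triangleq\min_{T\in\CT}|C\cap T|.
\]
Then
\[
\sum_{G\in\CG}\Big(|G|-\sum_xd(C_{G,x})\Big)_+\le|Z|+\Lambda\sum_{T\in\CT}\theta(T).
\]
\end{lemma}
\begin{IEEEproof}
Let $W'=Z\cup(W\setminus V_z)$ and $A=(D_G\cap\Omega)\setminus Z$. Since $h(A_x\mid U_x\cup Z)\le h(A_x\mid(A\cap U_x)\cup Z)$, the chain rule and \eqref{eq:read} give
\begin{equation}\label{eq:p1}
\sum_x\nu(C_{G,x})\ge|A|-h(A\mid Z)\ge H(G\mid W').
\end{equation}
The sets of $\CG$ are disjoint, and $V_z$ is independent of $W\setminus V_z$. Therefore $\sum_GH(G\mid W')\ge H(\bigcup_GG\mid W')\ge\sum_G|G|-|Z|$, that is,
\begin{equation}\label{eq:p2}
\sum_G\big(|G|-H(G\mid W')\big)\le|Z|,
\end{equation}
where every term is nonnegative.

For $T\in\CT$, the function $C\mapsto|C\cap T|-\nu(C)$ is submodular, and it is at least $-\theta(T)$ by Lemma~\ref{lm:test}. Apply Lemma~\ref{lm:uncross} to those $C_{G,x}$ on which it is negative. At most $\Lambda$ level sets are nonempty, so
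\begin{equation}\label{eq:p3}
\sum_{G,x}\big(\nu(C_{G,x})-|C_{G,x}\cap T|\big)_+\le\Lambda\theta(T).
\end{equation}
Finally, $d(C)\ge\nu(C)-\sum_{T\in\CT}(\nu(C)-|C\cap T|)_+$ for every $C$. Together with \eqref{eq:p1}--\eqref{eq:p3}, this proves the lemma.
\end{IEEEproof}

\section{Lower bound on $B(\CG)$}
Write the window as $J=\{a_1,\ldots,a_r,j_1,\ldots,j_n\}$, and let $Y\triangleq V_{a_1}\cup\cdots\cup V_{a_r}$. From now on $\CT$ consists of
\begin{itemize}
\item all unions of $r$ nodes of $J$;
\item the sets $T_k\triangleq V_{j_k}\cup(Y\setminus R_{j_k})$ for $k\in[n]$.
\end{itemize}
The former are recoverable by the MDS property. If $T_k$ is erased, then $D_{j_k}$ is intact, so we can repair node $j_k$ and then decode $Y$. Hence $T_k$ is recoverable too.

For $b\in Y$, let $\omega(b)$ be the fraction of $k\in[n]$ with $b\in R_{j_k}$. For $C\subseteq\Omega$, let $\pi_k(C)$ be the fraction of $C\cap Y$ that lies in $R_{j_k}$, taken to be $0$ if $C\cap Y=\emptyset$. The quantity
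\[
\iota_k(C)\triangleq|C\cap Y|\,\pi_k(C)\big(1-\pi_k(C)\big)
\]
measures how much $R_{j_k}$ splits $C\cap Y$. The next lemma is the source of the function $f$.

\begin{lemma}\label{lm:count}
Every $C\subseteq\Omega$ satisfies
\[
\frac1n\sum_{k\in[n]}|C\cap V_{j_k}|\ge f(d(C))-\frac rn|C\cap Y|-\sum_{b\in C\cap Y}\Big|\omega(b)-\frac1r\Big|-\frac1n\sum_{k\in[n]}\iota_k(C).
\]
\end{lemma}
\begin{IEEEproof}
Write $d=d(C)$, $d'=\lceil d/r\rceil$, $y=|C\cap Y|$ and $\pi_k=\pi_k(C)$. Since $Y\in\CT$, we have $d'\le d\le y$. The set $T_k$ gives
\[
|C\cap V_{j_k}|\ge d-y(1-\pi_k).
\]
Any $r$ nodes of $J$ contain at least $d$ positions of $C$. So $|C\cap V_{j_k}|\ge d'$ for all but at most $r-1$ values of $k$. Outside these exceptions, we combine the two bounds with weights $\pi_k$ and $1-\pi_k$ and get
\[
|C\cap V_{j_k}|\ge d'+(d-d')\pi_k-\iota_k(C).
\]
For an exceptional $k$, this holds after subtracting $y$ from the right side. Now average over $k$. If $y>0$, the mean of $\pi_k$ equals the mean of $\omega(b)$ over $b\in C\cap Y$. The claim follows from $0\le d-d'\le y$ and $d'+(d-d')/r=f(d)$. If $y=0$, it is trivial.
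\end{IEEEproof}

\begin{theorem}\label{thm:main}
For every $r\ge2$ and $\eta>0$ there is $c=c(r,\eta)>0$ with the following property. Let $t\ge1$ be an integer. Suppose that a ($K+r,K,\ell$)-MDS array code, linear or not, has a repair process whose overhead satisfies
\begin{equation}\label{eq:hyp}
\Big(\eps+\frac1N\Big)\log_2(2t)\le c .
\end{equation}
Then, for every node $z$ and every family $\CG$ of disjoint subsets of $V_z$ of size at most $t$,
\begin{equation}\label{eq:main}
B(\CG)\ge N\Big(\sum_{G\in\CG}f(|G|)-\eta\ell\Big).
\end{equation}
In particular, if $\CG$ is a partition of $V_z$, then $B(\CG)\ge(2-1/r-r\eta)N\ell/r$.
\end{theorem}
\begin{IEEEproof}
Put $\delta=\eps+1/N$. We take $c\le1$, so that $\delta\le1$. Integers $n\ge r$, $\Lambda_0\ge2$ and $m\ge1$ will be chosen at the end. Constants in $O(\cdot)$ depend only on $r$, $n$ and $\Lambda_0$.

\emph{Step 1: Positions that are read often.}
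Choose a smallest read set $D_G$ for each $G\in\CG$, and let $\kappa(b)$ count the $G$ with $b\in D_G$. Since $\sum_Gf(|G|)\le\ell$, we may assume $\sum_b\kappa(b)=B(\CG)\le N\ell$. Then $\sum_{\Lambda\ge1}|\{\kappa>\Lambda\}|\le N\ell$. Comparing with the harmonic series, we find $\Lambda\in[\Lambda_0]$ such that $Z^*\triangleq\{\kappa>\Lambda\}$ satisfies
\begin{equation}\label{eq:heavy}
\Lambda|Z^*|\le N\ell/\ln\Lambda_0 .
\end{equation}

\emph{Step 2: A random window.}
Draw $a_1,\ldots,a_r$, $j_1,\ldots,j_n$ and $i_1,\ldots,i_m$ independently and uniformly from $[N]$. Let $\CE$ be the event that the first $r+n$ of them are distinct and different from $z$. It fails with probability $O(1/N)$. Let $Z=Z^*\cap\Omega$ and $y_G=|(D_G\cap Y)\setminus Z^*|$, so that
\begin{equation}\label{eq:y}
\E\sum_Gy_G\le\E\sum_{b\in Y}\kappa(b)\le r\ell.
\end{equation}
Let $\CG'=\{G\in\CG:y_G\le nt\}$. This family depends only on $Y$, and each $G\in\CG\setminus\CG'$ has $f(|G|)\le t<y_G/n$. The properties of $f$ also give
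\[
\sum_xf(d(C_{G,x}))\ge f(|G|)-\Big(|G|-\sum_xd(C_{G,x})\Big)_+ .
\]
On $\CE$, we sum Lemma~\ref{lm:count} over the sets $C_{G,x}$ with $G\in\CG'$ and use Lemma~\ref{lm:pieces}. This gives
\begin{equation}\label{eq:master}
\frac1n\sum_{k\in[n]}\sum_{G\in\CG}|D_G\cap V_{j_k}|\ge\sum_{G\in\CG}f(|G|)-L_1-L_2-L_3-L_4,
\end{equation}
where
\begin{align*}
L_1&=|Z|+\Lambda\sum_{T\in\CT}\theta(T), & L_2&=\frac{r+1}{n}\sum_{G\in\CG}y_G,\\
L_3&=\sum_{b\in Y\setminus Z^*}\kappa(b)\Big|\omega(b)-\frac1r\Big|, & L_4&=\frac1n\sum_{k\in[n]}\sum_{G\in\CG'}\sum_x\iota_k(C_{G,x}).
\end{align*}
The left side of \eqref{eq:master} is nonnegative and has mean $B(\CG)/N$. The expressions $L_2,L_3,L_4$ make sense and are nonnegative off $\CE$ as well, so it suffices to bound their unrestricted means. By \eqref{eq:y}, $\E L_2\le r(r+1)\ell/n$.

\emph{Step 3: The terms $L_1$ and $L_3$.}
Let $\rho(b)$ be the fraction of $i\in[N]$ with $b\in R_i$. Let $\bar\rho$ and $v$ be the mean and variance of $\rho$ over all $N\ell$ positions. By \eqref{eq:eps}, $\bar\rho=1/r+O(\delta)$.

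Let $i$ be one of $i_1,\ldots,i_m$. On $\CE$, a union $T$ of $r$ window nodes has $e(T)=0$ and
\[
\sigma_i(T)=\sum_a|R_i\cap V_a|-\ell,
\]
where $a$ runs over the $r$ draws that form $T$. For $T_k$, with $j=j_k$ and $a$ running over $a_1,\ldots,a_r$, we have on $\CE$
\begin{align*}
e(T_k)&=\sum_a|R_j\cap V_a|-\ell,\\
\sigma_i(T_k)&=|R_i\cap V_j|+\sum_a\big(|R_i\cap V_a|+|R_j\cap V_a|-|R_i\cap R_j\cap V_a|\big)-2\ell.
\end{align*}
By independence of the draws, the first two of these three right sides have mean $(r\bar\rho-1)\ell=O(\delta\ell)$. The third has mean
\[
\big((2r+1)\bar\rho-r(\bar\rho^2+v)-2\big)\ell=O(\delta\ell)-rv\ell.
\]
All three are $O(\ell)$ in absolute value, so multiplication by $\one_\CE$ changes their means by $O(\delta\ell)$. Since $\sigma_i(T_k)\ge0$ on $\CE$ by Lemma~\ref{lm:test}, we obtain, for all $T\in\CT$,
\begin{equation}\label{eq:var}
v=O(\delta),\qquad\E[e(T)\one_\CE]=O(\delta\ell),\qquad\E[\sigma_i(T)\one_\CE]=O(\delta\ell).
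\end{equation}
Let $\Gamma=\binom{n+r}{r}+n+1$. By \eqref{eq:heavy}, \eqref{eq:var} and Jensen's inequality,
\[
\E[L_1\one_\CE]\le\frac{\Gamma(n+r)\ell}{\ln\Lambda_0}+O\big(\ell\sqrt{m\delta}\big).
\]
Given $Y$, the variable $n\omega(b)$ is binomial with parameters $n$ and $\rho(b)$. The mean of $|\omega(b)-1/r|$ is therefore at most $n^{-1/2}+|\rho(b)-1/r|$. Using \eqref{eq:y}, \eqref{eq:var} and $\kappa\le\Lambda$ outside $Z^*$, we get
\[
\E L_3\le\frac{r\ell}{\sqrt n}+\Lambda r\ell\Big(\sqrt v+\Big|\bar\rho-\frac1r\Big|\Big)=\frac{r\ell}{\sqrt n}+O\big(\ell\sqrt\delta\big).
\]

\emph{Step 4: The term $L_4$.}
Here we use the familiar chain-rule argument for conditioning on random coordinates. Fix $Y$, an index $k$, and $G\in\CG'$ with $y_G\ge1$. Put $i_{m+1}=j_k$ and $\mathbf i=(i_1,\ldots,i_{m+1})$. Choose $b$ uniformly from $(D_G\cap Y)\setminus Z^*$, independently of $\mathbf i$, and let $X_p$ indicate that $b\in R_{i_p}$. Let $\phi_p$ be the entropy, in bits, of $X_p$ given $X_1,\ldots,X_{p-1}$ and $\mathbf i$.

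The entries of $\mathbf i$ are exchangeable and conditioning reduces entropy, so $\phi_1\ge\cdots\ge\phi_{m+1}$. Given $\mathbf i$, all $X_p$ are functions of $b$, so $\sum_p\phi_p\le\log_2y_G\le\log_2(nt)$. Given $\mathbf i$, the position $b$ falls in $\Omega_x$ with probability $|C_{G,x}\cap Y|/y_G$, and then $X_{m+1}=1$ with probability $\pi_k(C_{G,x})$. Since $\pi(1-\pi)$ is at most the binary entropy of $\pi$,
\[
\E\Big[\sum_x\iota_k(C_{G,x})\,\Big|\,Y\Big]\le y_G\,\phi_{m+1}\le y_G\,\frac{\log_2(nt)}{m}.
\]
By \eqref{eq:y}, $\E L_4\le r\ell\log_2(nt)/m$.

\emph{Step 5: Choice of parameters.}
Multiply \eqref{eq:master} by $\one_\CE$ and take means. We find
\[
\frac{B(\CG)}{N}\ge\sum_{G\in\CG}f(|G|)-\ell\Big(\frac{r(r+1)}n+\frac r{\sqrt n}+\frac{\Gamma(n+r)}{\ln\Lambda_0}+\frac{r\log_2(nt)}{m}+O\big(\sqrt{m\delta}\big)\Big).
\]
Choose $n$ so that the first two error terms sum to at most $\eta/4$. Then choose $\Lambda_0$ so that the third is at most $\eta/4$. Both choices depend only on $r$ and $\eta$. Take $m=\lceil(4r/\eta)\log_2(nt)\rceil$, which bounds the fourth by $\eta/4$. The ratio $m/\log_2(2t)$ is bounded in terms of $r$ and $\eta$. So \eqref{eq:hyp}, with $c$ small enough, bounds the last term by $\eta/4$. This proves \eqref{eq:main}. The claim on partitions follows from $f(d)\ge(2-1/r)d/r$.
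\end{IEEEproof}

\section{Achievability and numerical results}\label{sec:num}
The bound is met by codes of the type introduced by Sasidharan, Agarwal and Kumar \cite{SAK} and by Rawat et al.\ \cite{RTGE}. The construction and its repair process are theirs. We recall them in order to count degraded reads.

Let $m\ge1$ and $\ell=r^m$. Node $j$ stores $\alpha^{(j)}_x$, $x\in\mathbb Z_r^m$, in a finite field $\CF_q$. Give it a type $(k_j,u_j)\in[m]\times\mathbb Z_r$, using each type at most $\mu\triangleq\lceil N/(rm)\rceil$ times. Let $\lambda_1,\ldots,\lambda_N\in\CF_q$ be distinct, and let $\mathbf e_k$ be the $k$th unit vector. For every $x$, impose
\begin{equation}\label{eq:code}
\sum_{j\in[N]}\alpha^{(j)}_x=0,\qquad
\sum_{j\in[N]}\lambda_j^{p}\alpha^{(j)}_x+\psi\sum_{j:\,x_{k_j}=u_j}\alpha^{(j)}_{x+p\mathbf e_{k_j}}=0\quad(p\in[r-1]).
\end{equation}
A \emph{line} of node $i$ is a set of its rows of the form $\{x+p\mathbf e_{k_i}:p\in\mathbb Z_r\}$. Each node lays out its symbols line by line.

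\begin{theorem}\label{thm:code}
For large enough $q$ and a suitable $\psi\ne0$, \eqref{eq:code} defines a DRF MDS array code with the following properties.
\begin{enumerate}
\item Every node has $B(V_i)\le(1+1/m)(N-1)\ell/r$.
\item If $m=\lceil N/r\rceil$, the code has a repair process with $\eps=0$.
\item Let $m=\lceil N/r\rceil$, and cut a node into consecutive blocks of length $t$, the last one possibly shorter. If $t=1$, or $r\mid t$, or $r=2$, then every block $G$ has $B(G)\le(N-1)f(|G|)$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
For any $r$ nodes, the determinant of the corresponding columns of \eqref{eq:code} is a polynomial in $\psi$ of degree at most $r\ell$. At $\psi=0$ it is, up to sign, a power of a nonzero Vandermonde determinant. In a large field, some $\psi\ne0$ therefore makes the code MDS. The first equation in \eqref{eq:code} makes it DRF.

If $x_{k_i}=u_i$, the $r$ checks at $x$ recover the line of node $i$ through $x$. They use row $x$ of every helper. From a helper $j$ with $x_{k_j}=u_j$, they also use the $r-1$ rows $x+p\mathbf e_{k_j}$.

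To repair node $i$, we use all such $x$. Consider a helper $j$ whose type differs from that of $i$. If $k_j=k_i$, it supplies no additional rows. If $k_j\ne k_i$, its additional rows again have coordinate $k_i$ equal to $u_i$. In both cases it supplies $\ell/r$ symbols in total. Hence
\[
B(V_i)\le\big(N-1+(r-1)(\mu-1)\big)\ell/r .
\]
Now 1) follows from $\mu-1\le(N-1)/(rm)$, and 2) follows because $m=\lceil N/r\rceil$ gives $\mu=1$.

When $m=\lceil N/r\rceil$, the recovery of one line takes additional rows from at most $m-1\le(N-1)/r$ helpers. A line thus costs at most $(N-1)(2-1/r)=(N-1)f(r)$, and a single symbol costs at most $N-1=(N-1)f(1)$. In the cases listed in 3), each block consists of whole lines and at most one further symbol. Since $f(kr)=kf(r)$ and $f(kr+1)=kf(r)+f(1)$, 3) follows.
\end{IEEEproof}

So the factor $2-1/r$ can be had with no repair overhead when $r\mid t$. The last theorem gives the order of the overhead that a smaller factor requires.

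\begin{theorem}\label{thm:trade}
Fix $r\ge2$ and $1<\beta<2-1/r$. Call a node \emph{$(t,\beta)$-readable} if it has a partition $\CG$ into sets of size at most $t$ with $B(\CG)\le\beta(N-1)\ell/r$.
\begin{enumerate}
\item There is $c>0$, depending only on $r$ and $\beta$, such that in any MDS array code with a $(t,\beta)$-readable node, every repair process has
\[
\eps>\frac{c}{\log_2(2t)}-\frac1N .
\]
\item For every $N>r$ and $t\ge r^{\lceil1/(\beta-1)\rceil}$, some DRF MDS array code has all nodes $(t,\beta)$-readable and a repair process with $\eps\le1/\lfloor\log_rt\rfloor$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
For 1), take $c$ from Theorem~\ref{thm:main} with $\eta=(2-1/r-\beta)/r$. If \eqref{eq:hyp} held, every such partition would have $B(\CG)\ge\beta N\ell/r$, a contradiction. For 2), use part 1) of Theorem~\ref{thm:code} with $m=\lfloor\log_rt\rfloor\ge1/(\beta-1)$, and take each whole node as one block.
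\end{IEEEproof}

Table~\ref{tb:f} lists $f(t)/t$. For long codes with vanishing repair overhead, this is the limiting lower bound on the average number of symbols accessed per helper and per requested symbol.

\begin{table}[ht]\centering
\caption{$f(t)/t$. Entries without a star are attained by Theorem~\ref{thm:code}.}
\label{tb:f}
\begin{tabular}{|c||c|c|c|c|c||c|}\hline
$r$&$t=1$&$t=2$&$t=3$&$t=4$&$t=12$&cut-set bound\\\hline\hline
$2$&$1$&$3/4$&$5/6$&$3/4$&$3/4$&$1/2$\\\hline
$3$&$1$&$2/3^*$&$5/9$&$2/3^*$&$5/9$&$1/3$\\\hline
$4$&$1$&$5/8^*$&$1/2^*$&$7/16$&$7/16$&$1/4$\\\hline
\end{tabular}
\end{table}

On this scale, the optimal DRF codes of \cite{Wu,WuITW} recover two symbols at an average cost tending to $5/7$, which is below $3/4$. By Theorem~\ref{thm:trade}, every long two-parity code that reads pairs so cheaply has repair overhead bounded away from zero, however large $\ell$ is.

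The conflict is specific to access. If helpers may compute and only transmitted symbols are counted, the diagonal codes of Ye and Barg \cite{YB} recover each node in blocks of $r$ symbols, with one transmitted symbol per helper for each block. They meet the cut-set bound for these blocks and for the whole node.

Theorem~\ref{thm:main} is asymptotic for fixed $r$. The constant $c$ from our proof is very small, and we claim no numerical bound at short lengths. The best constant in Theorem~\ref{thm:trade} remains open.

\end{document}
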